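# The critical mixing rate for strong consistency of Fourier series density estimates, with a converse for bounded orthonormal systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A density $f$ on $[0,1]$ is estimated from a stationary sequence with strong mixing numbers $\alpha(k)$ by a trigonometric series with $q(n)\to\infty$ terms, where $q(n)\le n^\gamma$ and $0<\gamma<1$. If $\sum\alpha(k)/k<\infty$, we prove that the estimate is strongly consistent in $L^1$ when $f\in L\log L$, and almost everywhere when $f\in L^p$, $p>1$. Nothing is assumed about joint densities, and $q(n)$ may depend on the data.

The mixing condition cannot be weakened for any uniformly bounded orthonormal system on $[0,1]$. Every rate that violates it admits a sequence with uniform marginal for which the estimate with $q(n)=[n^\gamma]$ is almost surely unbounded, both in $L^1$ and on a set of positive measure.

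For the trigonometric system with $n^\gamma\le q\le n$ we also find, for every mixing rate, the order of the worst-case mean $L^1$ distance between the estimate and its expectation. The upper bounds rest on a new $L\log L$ inequality for sums of strongly mixing random functions. Applications to the entropy and to $\int f^2$ are given.

*AMS subject classification:* Primary 62G07; Secondary 60G10, 42A20.

*Key words and phrases:* Density estimation, orthogonal series, strong mixing, strong consistency, Lebesgue functions.

## 1. Introduction

Let $\phi_0,\phi_1,\dots$ be a real, uniformly bounded orthonormal system on $[0,1]$, and put $\Phi_m(x,y)=\sum_{j\le m}\phi_j(x)\phi_j(y)$. If $X_1,\dots,X_n$ have the common density $f$, then the $m$-th partial sum $f_m$ of the expansion of $f$ has the unbiased estimate

$$\hat f_{n,m}(x)=n^{-1}\sum_{t=1}^n\Phi_m(x,X_t).\tag{1.1}$$

The orthogonal series estimate of $f$ is $\hat f=\hat f_{n,q(n)}$. The main example, studied by Kronmal and Tarter [13], is the trigonometric system $1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots$. We ask how much dependence $\hat f$ can tolerate.

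DEFINITION 1.1. The mixing numbers of $\{X_t\}$ are $\alpha(0)=1$ and, for $k\ge1$,
$$\alpha(k)=\sup|\mathrm P(AB)-\mathrm P(A)\mathrm P(B)|,$$
the supremum being over all $s$, all $A\in\sigma(X_t,\,t\le s)$ and all $B\in\sigma(X_t,\,t\ge s+k)$. For real $u>0$ we put $\alpha(u)=\alpha(\lceil u\rceil)$.

DEFINITION 1.2. A *rate* is a sequence $1=a(0)\ge a(1)\ge\cdots$ that tends to $0$. The class $\mathcal M(a)$ consists of the strictly stationary sequences in $[0,1]$ that have a marginal density and satisfy $\alpha(k)\le a(k)$ for all $k$.

For independent observations, the $L^1$ theory is in Devroye and Györfi [8], Chapter 12. Under ergodicity alone, Adams and Nobel [1] showed that no density estimate is always consistent.

Ahmad [2] took up the strongly mixing case. He stated almost sure convergence of $\hat f$ in the uniform and $L^2$ norms and, within the proof, in $L^1$. His hypothesis forces $\alpha(n)=o(q(n)^{-2})$. We do not use his exponential inequality, since its proof treats a bound on the mean of a conditional expectation as an almost sure bound.

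The covariance inequality of Dehling and Philipp [7] bounds the integrated variance of $\hat f$ by a multiple of $(q/n)\sum_{k<n}\alpha(k)$; see Rio [15], Chapter 1, for related bounds. Viennet [16], Dedecker and Merlevède [6], and Asin and Johannes [3] give risk bounds in terms of coefficients of $\beta$-mixing type. When $q(n)$ is a power of $n$, the earlier strong mixing results known to us for the trigonometric estimate all require polynomial decay of $\alpha(k)$.

We show that for $L^1$ and almost everywhere convergence the true requirement is only logarithmic:

$$\sum_{k\ge1}a(k)/k<\infty.\tag{1.2}$$

Thus $a(k)\asymp(\log k)^{-1-\delta}$ suffices for any $\delta>0$, and $a(k)\asymp1/\log k$ does not. The same series appears in Berbee's strong law for nonstationary sequences [4]. Here the sequences are stationary, and (1.2) comes from the logarithmic growth of the Lebesgue functions.

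Section 2 contains the basic inequality. Section 3 proves that (1.2) is sufficient for the trigonometric and Walsh systems when $q(n)\le n^\gamma$ and the expansion of $f$ converges. It also proves that (1.2) is necessary for every uniformly bounded system when $q(n)=[n^\gamma]$. Section 4 treats the mean $L^1$ error of the trigonometric estimate, and shows that under (1.2) its random part tends to $0$ whenever $q=o(n)$. Section 5 treats two functionals of $f$. We do not consider the uniform or $L^2$ error, or almost sure convergence when $q(n)=n^{1-o(1)}$.

Throughout, $\gamma\in(0,1)$ is fixed. Integrals without limits are over $[0,1]$, and $C,c$ are positive constants that may change from line to line.

## 2. Basic lemma

Let
$$\Psi(u)=(1+|u|)\log(1+|u|)-|u|.$$
This function is even and convex, with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(u)=1/(1+|u|)$. Two known facts will be used.

(F1) Let $U,U'$ be centred random elements of a separable Hilbert space, with $\|U\|\le A$ and $\|U'\|\le A'$. If the $\sigma$-fields they generate have strong mixing coefficient $\alpha$, then $|\mathrm E\langle U,U'\rangle|\le C\alpha AA'$, with $C$ absolute ([7], Lemma 2.2).

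(F2) If $\{X'_t\}$ is an independent copy of $\{X_t\}$, the mixing numbers of $\{(X_t,X'_t)\}$ are at most $2\alpha(k)$ ([5], Theorem 5.1).

LEMMA 2.1. *Let $M,Q\ge1$, and let $K$ be a measurable kernel on $[0,1]^2$ with*

$$|K(x,y)|\le MQ,\qquad \sup_y\int|K(x,y)|\,dx\le M.\tag{2.1}$$

*Put $h(x)=n^{-1}\sum_{t=1}^n[K(x,X_t)-\mathrm EK(x,X_t)]$. Then for every $\varepsilon>0$,*

$$\mathrm E\int\varepsilon\,\Psi\big(h(x)/\varepsilon\big)\,dx\le C\sum_{k=0}^{n-1}\frac{\alpha(k)}{k+n\varepsilon/Q},\tag{2.2}$$

*where $C$ depends only on $M$. Stationarity is not required.*

PROOF. *Step 1: an inequality for $\Psi$.* Let $\lambda(ds)=s^{-2}e^{-s}ds$ on $(0,\infty)$. For real $u$, define $\psi(u)\in L^2(\lambda)$ by
$$\psi(u)(s)=\operatorname{sgn}(u)\,(1-e^{-s|u|}).$$
Since $1-e^{-s|u|}=s\int_0^{|u|}e^{-sy}dy$, we have
$$\langle\psi(u),\psi(v)\rangle=\operatorname{sgn}(uv)\int_0^{|u|}\!\!\int_0^{|v|}\frac{dz\,dy}{1+y+z}.$$
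Also,
$$\Psi(u+v)-\Psi(u)-\Psi(v)=\int_0^u\!\!\int_0^v\Psi''(y+z)\,dz\,dy.$$
If $uv\ge0$, these two expressions are equal. If $uv<0$, the second is $-\int_0^{|u|}\int_0^{|v|}(1+|y-z|)^{-1}dz\,dy$, which is at most the first. Hence for all $u,v$,

$$\Psi(u+v)\le\Psi(u)+\Psi(v)+\langle\psi(u),\psi(v)\rangle.\tag{2.3}$$

Let $w=|u-v|$. Considering equal and opposite signs separately gives $|\psi(u)(s)-\psi(v)(s)|\le2\psi(w)(s)$. The double integral shows that $\|\psi(w)\|^2\le\min(w^2,\,2w\log2)$. Therefore

$$\|\psi(u)-\psi(v)\|^2\le6\min(w^2,w).\tag{2.4}$$

*Step 2: symmetrization.* With $X'$ as in (F2), put
$$d_t(x)=\frac{K(x,X_t)-K(x,X'_t)}{n\varepsilon},\qquad B=\frac{2M}{n\varepsilon},\qquad b=\frac{2MQ}{n\varepsilon}.$$
Then $\int|d_t|\le B$ and $|d_t|\le b$. For an interval $I$ of integers, let $S_I=\sum_{t\in I}d_t$. By Jensen's inequality,
$$\mathrm E\int\Psi(h/\varepsilon)\le\mathrm E\int\Psi(S_{[1,n]}).$$

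Regard $U_I=\psi(S_I(\cdot))$ as a random element of $L^2(dx\otimes\lambda)$. The function $\psi$ is odd and $S_I$ is symmetric, so $\mathrm EU_I=0$. If $I'\subset I$ and $I\setminus I'$ has at most $r$ points, then (2.4) gives

$$\|U_I-U_{I'}\|^2\le6B\,\omega(r),\qquad \omega(r)=r\min(1,rb).\tag{2.5}$$

*Step 3: adjacent intervals.* Let $I$ lie immediately to the left of $J$, and let each have at most $2^p$ points. Obtain $I_i$ from $I$ by deleting its last $2^i-1$ points, and $J_j$ from $J$ by deleting its first $2^j-1$ points. Then $I_{p+1}=J_{p+1}=\emptyset$, and
$$U_I=\sum_{i=0}^p(U_{I_i}-U_{I_{i+1}}),\qquad U_J=\sum_{j=0}^p(U_{J_j}-U_{J_{j+1}}).$$
All these terms are centred. The $i$-th term of the first sum and the $j$-th term of the second depend on observations separated by at least $2^i+2^j-1\ge2^{\max(i,j)}$. We apply (F1), (F2) and (2.5), and then the inequality $\omega(2r)\ge2\omega(r)$:

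$$\begin{aligned}|\mathrm E\langle U_I,U_J\rangle|&\le CB\sum_{i,j\le p}\alpha(2^{\max(i,j)})\sqrt{\omega(2^i)\omega(2^j)}\\&\le CB\sum_{i\le p}\alpha(2^i)\,\omega(2^i).\end{aligned}\tag{2.6}$$

*Step 4: summation.* Split $[1,n]$ repeatedly along the dyadic grid until only single points remain, and apply (2.3) at each split. In a split into two nonempty parts, the left part has $2^p<n$ points for some $p$, and the right part has no more. There are at most $n2^{-p}$ splits with a given $p$.

Since $\Psi(u)\le u^2/2$, each single point contributes at most $Bb$. Thus, by (2.6),
$$\begin{aligned}\mathrm E\int\Psi(S_{[1,n]})&\le nBb+CnB\sum_{2^p<n}2^{-p}\sum_{i\le p}\alpha(2^i)\omega(2^i)\\&\le nBb+CnB\sum_{2^i<n}\alpha(2^i)\min(1,2^ib).\end{aligned}$$
Because $\alpha$ is nonincreasing, the $i$-th term of the last sum is at most $C\sum_{2^{i-1}<k\le2^i}\alpha(k)/(k+1/b)$. The term $nBb$ corresponds to $k=0$. Substituting the values of $B$ and $b$ gives (2.2). ∎

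*Remark.* For independent observations the right side of (2.2) is $CQ/(n\varepsilon)$, the usual variance bound. The map $\psi$ is a signed variant of the Hilbert space embedding of the Jensen–Shannon divergence [10]. Repeated halving is the classical way to bound variances under $\rho$-mixing [12]. In the present proof the covariance inequality is applied after integrating in $x$, so that (2.5) costs only the $L^1$ norm of the kernel.

COROLLARY 2.1. *Suppose also that $Q\le n^\rho$ with $0<\rho<1$, and let $\tau=(1-\rho)/4$. Then*

$$\mathrm E\int|h|\le C\{n^{-\tau}+\alpha(n^\tau)\},\tag{2.7}$$

*where $C$ depends only on $M$ and $\rho$.*

PROOF. We may assume $\tau\log n\ge2$. Take $\varepsilon=n^{-2\tau}$, so that $n\varepsilon/Q\ge n^{2\tau}$. Splitting the sum in (2.2) at $n^\tau$ bounds it by
$$2n^{-\tau}+\alpha(n^\tau)(1+\log n).$$
Since $\Psi(u)\ge u(\log u-1)$ for $u>0$, we have pointwise
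$$|h|\le n^{-\tau}+\frac{2\varepsilon\Psi(h/\varepsilon)}{\tau\log n}.$$
Integrate, take expectations and use (2.2). ∎

## 3. Strong consistency of $\hat f(x)$

We say that the system satisfies *condition* (L) if there is an $M$ such that, for every integer $Q\ge2$:

1. some kernel $V_Q$ satisfying (2.1) has $\int\phi_j(z)V_Q(z,y)\,dz=\phi_j(y)$ for all $j\le Q$;
2. the kernel $H_Q(x,z)=\max_{m\le Q}|\Phi_m(x,z)|$ has $\sup_z\int H_Q(x,z)\,dx\le M\log Q$.

The trigonometric system satisfies (L). With $F_m$ the Fejér kernel of degree $m$, take $V_Q(z,y)=(2F_{2Q+1}-F_Q)(z-y)$. Moreover $H_Q(x,z)\le C\min(Q,1/|x-z|)$, the distance being taken on the circle.

The Walsh–Paley system also satisfies (L). Take $V_Q=\Phi_{2^r-1}$ with $Q<2^r\le2Q$. Here $H_Q(x,z)\le C\min(Q,1/(x\oplus z))$, where $\oplus$ is dyadic addition.

THEOREM 3.1. *Let the system satisfy* (L). *Let $\{X_t\}$ be stationary with density $f$ and $\sum\alpha(k)/k<\infty$. Put*
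$$e_n(x)=\max_{m\le n^\gamma}|\hat f_{n,m}(x)-f_m(x)|.$$
*Then, with probability one, $\int e_n\to0$ and $e_n(x)\to0$ for almost every $x$.*

PROOF. Choose $\kappa>1$ and $\beta$ with $\kappa\gamma<\beta<1$. Put
$$n_i=\exp(\kappa^i),\qquad Q_i=\lceil n_i^{\kappa\gamma}\rceil,\qquad \ell_i=\lceil n_i^\beta\rceil.$$
For some $\rho<1$ and all large $i$, we have $Q_i\le\ell_i^\rho$ and $\ell_i\le n_i$. Fix such an $i$. We treat all $n\in[n_i,n_{i+1})$ together; for these, $n^\gamma\le Q_i$.

Define
$$v_t(z)=V_{Q_i}(z,X_t)-\mathrm EV_{Q_i}(z,X_t),\qquad u_t=|v_t|-\mathrm E|v_t|,\qquad h_n=n^{-1}\sum_{t\le n}v_t.$$
By the first part of (L), $\hat f_{n,m}(x)-f_m(x)=\int\Phi_m(x,z)h_n(z)\,dz$ for $m\le Q_i$. Hence

$$e_n(x)\le\int H_{Q_i}(x,z)\,|h_n(z)|\,dz.\tag{3.1}$$

Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of length $\ell_i$, and put
$$W_{i,s}=\frac1{\ell_i}\Big|\sum_{t\in I_s}v_t\Big|+\frac1{\ell_i}\Big|\sum_{t\in I_s}u_t\Big|+\frac{\ell_i}{n_i}\,\mathrm E|v_1|.$$
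These random functions form a stationary sequence in $s$.

Let $r=\lceil n/\ell_i\rceil$, so that $r\le2n/\ell_i$. The contribution of the last, possibly incomplete, block to $|\sum_{t\le n}v_t|$ is at most
$$\sum_{t\in I_r}|v_t|\le\Big|\sum_{t\in I_r}u_t\Big|+\ell_i\,\mathrm E|v_1|.$$
It follows that

$$|h_n|\le\frac2r\sum_{s=1}^rW_{i,s}.\tag{3.2}$$

The kernels defining $v_t$ and $|v_t|$ satisfy (2.1) with $2M$ in place of $M$. Corollary 2.1, with sample size $\ell_i$, gives
$$\delta_i:=\mathrm E\int W_{i,1}\le C\{\ell_i^{-\tau}+\alpha(\ell_i^\tau)+\ell_i/n_i\}.$$
The hypothesis on $\alpha$ says that $\int_0^\infty\alpha(e^u)\,du<\infty$. By monotonicity, $\sum_i\kappa^i\alpha(\exp(\beta\tau\kappa^i))<\infty$. Therefore

$$\sum_i\kappa^i\delta_i<\infty.\tag{3.3}$$

For a stationary sequence $\xi_s\ge0$, the maximal ergodic inequality states that
$$\mathrm P\Big[\sup_r\,r^{-1}\sum_{s\le r}\xi_s>\varepsilon\Big]\le\mathrm E\xi_1/\varepsilon.$$
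Apply it first to $\xi_s=\kappa^i\int W_{i,s}$. Since $\log n\le\kappa^{i+1}$, the bounds (3.2) and (3.3) and the Borel–Cantelli lemma give

$$(\log n)\int|h_n|\to0\quad\text{w.p. }1.\tag{3.4}$$

By (3.1) and the second part of (L), $\int e_n\to0$ with probability one.

Next fix $x$, and apply the maximal inequality to $\xi_{i,s}(x)=\int H_{Q_i}(x,z)W_{i,s}(z)\,dz$. This gives
$$\mathrm P\Big[\max_{n_i\le n<n_{i+1}}e_n(x)>2\varepsilon\Big]\le\mathrm E\xi_{i,1}(x)/\varepsilon.$$
By (L), $\int\mathrm E\xi_{i,1}(x)\,dx\le C\kappa^i\delta_i$. Hence $\sum_i\mathrm E\xi_{i,1}(x)<\infty$ for almost every $x$. At each such $x$, $e_n(x)\to0$ with probability one. Fubini's theorem completes the proof. ∎

For the converse we use sequences that occasionally stay constant for a long time. This is a familiar source of counterexamples in mixing theory; see, for instance, [9].

Let $\eta_0=1$, and let $\eta_1,\eta_2,\dots\ge0$ satisfy

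$$\sum_{i\ge j}\eta_i\le a(2^j)/4\qquad(j\ge1).\tag{3.5}$$

A *run* is an interval of $2^j$ integers, for some $j\ge0$. Each run $r$ of length $2^j$ is *present* with probability $\eta_j2^{-j}$ and carries a label $Y_r$, uniform on $[0,1]$. All these choices are independent.

Every integer $t$ lies in at least one present run, and almost surely in finitely many. Let $X_t$ be the label of the longest of them, taking the leftmost in case of a tie. Then $\{X_t\}$ is stationary with uniform marginal.

This sequence belongs to $\mathcal M(a)$. To see this, delete all runs containing both $0$ and $k$. The variables indexed by $t\le0$ then become independent of those indexed by $t\ge k$. The deletion changes the sequence with probability at most $\sum_{2^j>k}\eta_j$. Hence
$$\alpha(k)\le3\sum_{2^j>k}\eta_j\le a(k).$$

Call a run *exposed* if it meets no other present run of at least its own length. This event depends only on the other runs, and

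$$\mathrm P[r\text{ is exposed}]\ge1-2\sum_{i\ge1}\eta_i\ge\tfrac12.\tag{3.6}$$

If $r$ is present and exposed, then $X_t=Y_r$ for all $t\in r$.

Now suppose that (1.2) fails, so that $\sum_ia(2^i)=\infty$. Choose

$$\eta_j=\frac14\sum_{i\ge j}\frac{a(2^i)-a(2^{i+1})}{i}\qquad(j\ge1).\tag{3.7}$$

This sequence is nonincreasing. Changing the order of summation shows that (3.5) holds and that
$$\sum_jj\eta_j\ge\frac18\sum_{i\ge1}a(2^i)=\infty.$$

In the next lemma, $p(h)$ denotes one of three seminorms: $|h(x)|$ for a fixed $x$, or $\int|h|$, or
$$\|h\|_\Psi=\inf\Big\{\varepsilon>0:\int\Psi(h/\varepsilon)\le1\Big\}.$$
Each is at most $\sup|h|$.

LEMMA 3.1. *Let $\{X_t\}$ be constructed from* (3.7). *Let $q(n)=[n^\gamma]$ and $N_k=q(2^k)$, and let $K_m$ be kernels with $|K_m|\le C(m+1)$. With $Y,Y'$ independent and uniform, put*
$$R_k=\max_{N_k\le m\le2N_k}p\big(K_m(\cdot,Y)-K_m(\cdot,Y')\big).$$
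*Suppose that, for some $c>0$, the sum of $k\eta_k$ over those $k$ with $\mathrm ER_k\ge ck$ is infinite. Then $g_n=n^{-1}\sum_{t\le n}K_{q(n)}(\cdot,X_t)$ satisfies $\sup_np(g_n)=\infty$ with probability one.*

PROOF. Give every run a second independent label $Y'_r$. Define $g'_n$ from these labels, using the same present runs. The sequences $\{g_n\}$ and $\{g'_n\}$ have the same law.

Fix $T\ge1$. Consider the runs $r\subset(2^{k-1},2^k]$ of length $2^j$, where $1\le j\le k-2$. There are at least $2^{k-2}$ of them for each $j$. Call such a run *large* if it is present and if $R_k$, computed from $(Y_r,Y'_r)$, exceeds $T2^{k-j}$.

For large $k$ we have $R_k\le2^k$. Since $\eta_j\ge\eta_k$, the expected number of large runs in $(2^{k-1},2^k]$ is then at least
$$\frac{\eta_k}4\sum_{i=2}^{k-1}2^i\,\mathrm P[R_k>T2^i]\ge\frac{\eta_k}4\Big(\frac{\mathrm ER_k}T-4\Big).$$
By hypothesis, $\sum_r\mathrm P[r\text{ is large}]=\infty$. Each term is at most $1/8$, so some finite family $\mathcal R$ of runs has its sum in $[1/8,1/4]$.

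For $r\in\mathcal R$, consider the event that $r$ is exposed and no other member of $\mathcal R$ is large. By (3.6) it has probability at least $1/4$, and it is independent of the event that $r$ is large. Hence, with probability at least $1/32$, exactly one member $r$ of $\mathcal R$ is large and that member is exposed.

Condition on the present runs and on the unordered pairs of labels, and suppose that this event occurs. Let $j,k$ be the indices of $r$, and let $m$ attain the maximum in $R_k$. The function $q$ increases in steps of at most one. So $q(n)=m$ for some $n\in[2^k,A2^k]$, where $A=\lceil2^{1/\gamma}\rceil$.

For this $n$, the run $r$ contributes to $g_n-g'_n$ the term
$$2^jn^{-1}\big[K_m(\cdot,Y_r)-K_m(\cdot,Y'_r)\big],$$
whose seminorm exceeds $T/A$. Exchanging $Y_r$ and $Y'_r$ reverses the sign of this term and leaves the other terms unchanged. By the triangle inequality, $p(g_n-g'_n)>T/A$ with conditional probability at least $1/2$.

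Consequently $\mathrm P[\sup_np(g_n)>T/(2A)]\ge1/128$ for every $T$. Thus $\sup_np(g_n)=\infty$ with positive probability. This is a tail event of $\{X_t\}$, because a single observation contributes only $O(q(n)/n)$ to $p(g_n)$. The tail $\sigma$-field of a strongly mixing sequence is trivial, so the probability is one. ∎

We shall also use Olevskii's inequality ([14], Chapter I, §1). If $\chi_1,\dots,\chi_N$ are orthonormal on $[0,1]$ and bounded by $M$, then for all real $c_1,\dots,c_N$,

$$\max_j|c_j|\cdot\max_{m\le N}\int\Big|\sum_{j\le m}c_j\chi_j\Big|\ \ge\ c(M)\,\frac{\log N}N\sum_{j\le N}c_j^2,\tag{3.8}$$

where $c(M)>0$.

THEOREM 3.2. *Let $a$ be a rate with $\sum a(k)/k=\infty$, and let $q(n)=[n^\gamma]$. Then $\mathcal M(a)$ contains a sequence with $f\equiv1$ that has the following property. For every uniformly bounded orthonormal system on $[0,1]$ there is a set $E$ of positive measure such that, with probability one,*
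$$\limsup_n\int|\hat f|=\infty\qquad\text{and}\qquad\limsup_n|\hat f(x)|=\infty\ \text{ for almost every }x\in E.$$

PROOF. Use the sequence constructed from (3.7), and take $K_m=\Phi_m$ in Lemma 3.1. Suppose $|\phi_j|\le M$, and write $N=N_k$. For $N\le m\le2N$, put
$$D_m=\Phi_m-\Phi_N,\qquad s_m(x)=\int D_m(x,y)\,dy.$$
All maxima below are over this range of $m$.

The function $\sum_{N<j\le2N}\phi_j^2$ has integral $N$ and is at most $M^2N$. It is therefore at least $N/2$ on a set $A_k$ of measure at least $1/(2M^2)$. Apply (3.8) with $c_j=\phi_j(x)$. For large $k$,

$$\max_m\int|D_m(x,y)|\,dy\ge c_0k\qquad(x\in A_k),\tag{3.9}$$

where $c_0>0$ depends only on $M$ and $\gamma$.

First let $p$ be the $L^1$ norm. The kernel $D_m$ is symmetric, and $\int|s_m|\le1$ by Bessel's inequality. Jensen's inequality in $Y'$ and (3.9) give
$$2\,\mathrm ER_k\ge\mathrm E\max_m\int|D_m(x,Y)-s_m(x)|\,dx\ge\frac{c_0k}{2M^2}-1.$$
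Lemma 3.1 yields the first assertion.

For the second, the Rademacher–Menshov inequality gives
$$\big\|\max_m|s_m|\big\|_2\le C\log N\,\Big\{\sum_{j>N}\Big(\int\phi_j\Big)^2\Big\}^{1/2}=o(k).$$
So for large $k$ there is a set $E_k\subset A_k$, of measure at least $1/(4M^2)$, on which $\max_m|s_m|\le c_0k/2$. For $x\in E_k$ and $p(h)=|h(x)|$,
$$2\,\mathrm ER_k\ge\max_m\mathrm E|D_m(x,Y)-s_m(x)|\ge c_0k/2.$$

Let $E$ be the set on which $\sum_kk\eta_k1_{E_k}=\infty$. If $E$ were null, this series would be bounded on some set of measure greater than $1-1/(8M^2)$. Integrating over that set would give $\sum k\eta_k<\infty$, which is false. So $E$ has positive measure. Lemma 3.1 applies at every $x\in E$, and Fubini's theorem finishes the proof. ∎

COROLLARY 3.1. *Consider the trigonometric system.*

(a) *Let $\{X_t\}$ be stationary with density $f$ and $\sum\alpha(k)/k<\infty$. Let $q(n)\le n^\gamma$, possibly depending on the data, tend to infinity with probability one. If $\int f\log^+f<\infty$, then $\int|\hat f-f|\to0$ with probability one. If $f\in L^p$ for some $p>1$, then with probability one $\hat f\to f$ almost everywhere.*

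(b) *For $q(n)=[n^\gamma]$ and any rate $a$, the following are equivalent:*

1. $\sum a(k)/k<\infty$;
2. *for every sequence in $\mathcal M(a)$ with $f\in L^2$, $\int|\hat f-f|\to0$ with probability one;*
3. *for every sequence in $\mathcal M(a)$ with $f\in L^2$, with probability one $\hat f\to f$ almost everywhere.*

PROOF. If $\int f\log^+f<\infty$, then $f_m\to f$ in $L^1$ ([17], Chapter VII, §6). If $f\in L^p$ with $p>1$, then $f_m\to f$ almost everywhere, by the Carleson–Hunt theorem [11]. Hence (a) follows from Theorem 3.1. Part (b) follows from (a) and Theorem 3.2. ∎

## 4. Order of the mean error

In this section the system is trigonometric and $q\ge1$ is nonrandom. Put
$$\mathcal E(n,q,a)=\sup_{\mathcal M(a)}\mathrm E\int|\hat f_{n,q}-f_q|,\qquad \Gamma(\varepsilon)=\sum_{k=0}^{n-1}\frac{a(k)}{k+n\varepsilon/q}.$$
The function $\Gamma$ decreases continuously from $\infty$ to $0$. Let $\varepsilon_*$ be the unique solution of $\Gamma(\varepsilon)=\varepsilon$. The term $k=0$ shows that $\varepsilon_*^2\ge q/n$.

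THEOREM 4.1. *There is an absolute constant $C$ such that $\mathcal E(n,q,a)\le C\varepsilon_*$ for all $n,q$ and every rate $a$. There are $c>0$ and $n_0$, depending only on $\gamma$, such that $\mathcal E(n,q,a)\ge c\,\varepsilon_*$ for every rate $a$ whenever $n\ge n_0$ and $n^\gamma\le q\le n$.*

PROOF. *Upper bound.* Let $\Pi_q$ be the partial sum operator. Zygmund's inequality ([17], Chapter VII, §6) states that $\int|\Pi_qh|\le C+C\int|h|\log^+|h|$, uniformly in $q$. Applied to $h/\varepsilon$, it gives
$$\int|\Pi_qh|\le C\varepsilon+C\int\varepsilon\Psi(h/\varepsilon).$$
Take $h$ as in Lemma 2.1, with $K(x,y)=(2F_{2q+1}-F_q)(x-y)$ and $Q=q$. Then $\Pi_qh=\hat f_{n,q}-f_q$. Hence $\mathcal E\le C\{\varepsilon+\Gamma(\varepsilon)\}$, and we put $\varepsilon=\varepsilon_*$.

*Lower bound.* Let $J$ be the largest integer with $2^J\le n/2$. Use the run construction with the $\eta_j$ determined by
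$$\sum_{i\ge j}\eta_i=a(2^j)/4\quad(1\le j\le J),\qquad \eta_j=0\quad(j>J).$$
This sequence belongs to $\mathcal M(a)$ and depends on $n$.

Fix $x$. For each run $r\subset[1,n]$ of length $2^j$, $0\le j\le J$, put
$$Z_r=\Phi_q(x,Y_r)-1,\qquad w_r=1\{r\text{ is present}\}\,2^j|Z_r|/n,$$
and let $\iota_r$ be the indicator that $r$ is exposed. Given the present runs, $\hat f_{n,q}(x)-1$ is a sum of independent centred variables, one for each label that occurs. The Marcinkiewicz–Zygmund inequality gives

$$\mathrm E|\hat f_{n,q}(x)-1|\ge c\,\mathrm E\Big(\sum_r\iota_rw_r^2\Big)^{1/2}.\tag{4.1}$$

Let $G(\varepsilon)=\sum_r\mathrm E\min(w_r^2/\varepsilon,\,w_r)$, and let $\sigma>0$ solve $G(\sigma)=\sigma$. Put $W=(\sum w_r^2)^{1/2}$, and let $W_r$ be the same expression with $r$ omitted. Separating the terms with $w_r\le\sigma$ from the others gives
$$\mathrm EW\le\{\sigma G(\sigma)\}^{1/2}+G(\sigma)=2\sigma.$$
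By (3.6) and Markov's inequality, the event $\{\iota_r=1,\ W_r\le8\sigma\}$ has probability at least $1/4$. It is independent of $w_r$. Since $(\sum\iota_rw_r^2)^{1/2}\ge\sum\iota_rw_r^2/W$ and $W\le w_r+W_r$, we obtain

$$\mathrm E\Big(\sum_r\iota_rw_r^2\Big)^{1/2}\ge\frac14\sum_r\mathrm E\frac{w_r^2}{w_r+8\sigma}\ge\frac{\sigma}{36}.\tag{4.2}$$

It now suffices to prove that $G(\varepsilon_*)\ge c\varepsilon_*$. For then either $\sigma\ge\varepsilon_*$, or $\sigma=G(\sigma)\ge G(\varepsilon_*)\ge c\varepsilon_*$.

Let $\nu=2[q/2]+1$, and let $u=x-Y_r$ modulo one. Then $|Z_r|\ge|\sin\pi\nu u|/|\sin\pi u|-3$. So $|Z_r|\ge\nu/(4\pi i)$ when $u$ lies in the middle two thirds of $((i-1)/\nu,\,i/\nu)$ and $1\le i\le\nu/40$. For $q\ge40$ and $s>0$ it follows that
$$\mathrm E\min(sZ_r^2,|Z_r|)\ge c\sum_{1\le i\le\nu/40}\min\Big(\frac{s\nu}{i^2},\frac1i\Big)\ge c\log\big(1+q\min(s,1)\big).$$

We use this with $s=2^j/(n\varepsilon_*)$. Here $s\le\sqrt n\le q^{1/(2\gamma)}$, so the last expression is at least $c\log(1+qs)$, with $c$ depending on $\gamma$. There are at least $n/2$ runs of each length. Writing $b=q/(n\varepsilon_*)\le1$ and summing by parts,
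$$G(\varepsilon_*)\ge c\sum_{j=0}^J\eta_j\log(1+2^jb)\ge c\Big\{b+\sum_{j=1}^Ja(2^j)\min(1,2^jb)\Big\}.$$
Since $a$ is nonincreasing and $n<2^{J+2}$, the right side is at least
$$c\sum_{k<n}\frac{a(k)}{k+1/b}=c\,\Gamma(\varepsilon_*)=c\,\varepsilon_*.$$
The constants do not depend on $x$. Integrating (4.1) and (4.2) completes the proof. ∎

*Remark.* For independent observations, $\varepsilon_*=(q/n)^{1/2}$. For $a(k)=k^{-\theta}$ with $0<\theta<1$ and $q\le n$, the order of $\varepsilon_*$ is $(q/n)^{\theta/(1+\theta)}$. In the latter case the variance bound of Section 1 gives only $(q/n^\theta)^{1/2}$.

COROLLARY 4.1. (a) *$\mathcal E(n,q(n),a)\to0$ for every sequence $q(n)=o(n)$ if and only if $\sum a(k)/k<\infty$.*

(b) *$\mathcal E(n,[n^\gamma],a)\to0$ if and only if $a(n)\log n\to0$.*

PROOF. The function $\Gamma$ is decreasing, and $\Gamma(\varepsilon)\le\Gamma(1)/\varepsilon$ for $\varepsilon\le1$. Hence $\varepsilon_*\to0$ if and only if $\Gamma(1)\to0$. Up to a factor of two,
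$$\Gamma(1)\asymp\frac qn\sum_{k<n/q}a(k)+\sum_{n/q\le k<n}\frac{a(k)}k.$$
The first term tends to $0$ when $q=o(n)$, and under (1.2) so does the second. If (1.2) fails, we can let $n/q\to\infty$ so slowly that the second term stays above one and $q\ge\sqrt n$. This proves (a).

For $q=[n^\gamma]$, the second term lies between constant multiples of $a(n)\log n$ and $a(\lceil n^{1-\gamma}\rceil)\log n$. This proves (b). ∎

## 5. Application to density functional estimation

Consider the entropy $H(f)=-\int f\log f\in[-\infty,0]$, and the functional $\Delta(f)=\int f^2$ treated in [2]. To have a nonnegative estimate of $f$, we use the Fejér means
$$\check f(x)=n^{-1}\sum_{t=1}^nF_{q(n)}(x-X_t).$$

THEOREM 5.1. (a) *Let $\{X_t\}$ be stationary with density $f$ and $\sum\alpha(k)/k<\infty$. Let $q(n)\le n^\gamma$ be nonrandom and tend to infinity. Then $H(\check f)\to H(f)$ with probability one. If $f\in L^2$, then also $\int\min(\check f,\log n)^2\to\Delta(f)$ with probability one.*

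(b) *If $\sum a(k)/k=\infty$ and $q(n)=[n^\gamma]$, then $\mathcal M(a)$ contains a sequence with $f\equiv1$ for which $\liminf H(\check f)=-\infty$ with probability one.*

PROOF. (a) Put $\bar f=\mathrm E\check f=F_{q(n)}*f$. With $h_n$ as in the proof of Theorem 3.1, we have $\check f-\bar f=F_{q(n)}*h_n$. So (3.4) gives

$$(\log n)\int|\check f-\bar f|\to0\quad\text{w.p. }1.\tag{5.1}$$

Both functions take values in $[0,n+1]$. On that interval, for $n\ge3$,
$$|u\log u-v\log v|\le C(|u-v|+1/n)\log n.$$
Hence $H(\check f)-H(\bar f)\to0$ with probability one. Jensen's inequality gives $H(\bar f)\ge H(f)$. Since $\bar f\to f$ almost everywhere, Fatou's lemma gives $\limsup H(\bar f)\le H(f)$. This proves the first claim.

The map $u\mapsto\min(u,\log n)^2$ has Lipschitz constant $2\log n$ on $[0,\infty)$. If $f\in L^2$, then $\min(\bar f,\log n)\to f$ in $L^2$. The second claim therefore follows from (5.1).

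(b) Apply Lemma 3.1 with $K_m(x,y)=F_m(x-y)$ and $p=\|\cdot\|_\Psi$. The kernel $F_N$ exceeds $cN$ on an interval of length $c/N$, so $\|F_N-1\|_\Psi\ge c\log N$ for large $N$. Jensen's inequality then gives $\mathrm ER_k\ge ck$ for large $k$. Hence $\sup_n\|\check f\|_\Psi=\infty$ with probability one.

Finally, $\|h\|_\Psi\le\max(1,\int\Psi(h))$ by convexity, and $\Psi(u)\le1+u\log u$ for $u\ge0$. It follows that $\sup_n\int\check f\log\check f=\infty$ with probability one. ∎
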